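# Dendrograms for Softmax-Gated Gaussian Mixture of Experts: A Short Proof of the Fast Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do et al. (2025) state that greedy merging of an over-fitted softmax-gated Gaussian mixture of experts (SGMoE) restores the rate $(\log N/N)^{1/2}$, and that the resulting dendrogram selects the number of experts consistently. We give a short proof of both statements from one generating function and one univariate Taylor expansion. The statements need a correction. With $K_0$ true experts and at most $K$ fitted ones, we prove them for $K<2K_0$ and disprove them for every $K\ge 2K_0\ge4$. If the gate slopes are deleted from the dissimilarity, the same proof gives the fast rate after merging, and consistent selection, for every $K\ge K_0$.

## 1 INTRODUCTION

**Over-Fitted Mixtures and Experts.** Redundant components slow down parameter estimation. For Gaussian location-scale mixtures, Ho and Nguyen (2016) expressed the slowdown through a polynomial system, whose order was determined by Zhang and Zhang (2026). Nguyen et al. (2023) carried the analysis to SGMoE, using the Voronoi losses of Manole and Ho (2022).

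**Dendrograms and Model Selection.** Do et al. (2024) showed that merging redundant atoms recovers the parametric rate and reveals the order of a mixture. Versions exist for Gaussian gates (Thai et al., 2025) and multinomial-logistic experts (Tran et al., 2026). Our subject is the SGMoE version of Do et al. (2025), henceforth DMN. Their main theorem (Theorem 1) gives rates along the merging path, and their Theorem 4 deduces consistent selection.

**Gaps in the Existing Proof.** The only proof we know is that of DMN. It makes four multivariate Taylor expansions, regroups them through two differential equations, and runs local and global contradiction arguments with Fatou's lemma. Selection then requires Wasserstein comparisons, a bracketing bound and a further condition on the kernel.

That proof also relies on two false claims. The first is the linear independence of a family containing the functions $e^{\omega_k^{0\top}x}f_k$ and $e^{\omega_k^{0\top}x}p_{G_0}$, where $f_k$ is the density of the $k$th true expert. In fact $\sum_k w_k^0e^{\omega_k^{0\top}x}(f_k-p_{G_0})=0$. The second is identifiability up to translation. Zhang and Zhang (2026) observed that duplicating every expert with a common shift of the gate slope preserves the density.

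**Contributions.** We prove that the generating functions of all cells agree with one common function of the covariate, up to the density error (Theorem 3). A merge conserves their low-order coefficients, and the rates follow. The proofs of Theorems 1 and 2 import only two standard empirical-process facts. They cite no identifiability result or inverse bound.

The unrestricted statements of DMN cannot be proved, because the maximum likelihood estimator itself can duplicate every expert (Proposition 1). The table shows what holds. Here $\mathsf d$ is the dissimilarity of DMN, and $\mathsf d^\circ$ omits the gate slopes.

| Fitted order | Dissimilarity | Rate above level $K_0$ | Rate at levels $\le K_0$ | Selection |
|---|---|---|---|---|
| $K_0\le K<2K_0$ | $\mathsf d$ | holds | holds | consistent |
| $K\ge2K_0\ge4$ | $\mathsf d$ | can fail | can fail | can fail |
| any $K\ge K_0$ | $\mathsf d^\circ$ | not claimed | holds | consistent |

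**Borrowed Ideas.** The rescaling in Lemma 2 is that of Ho and Nguyen (2016). The generating-function form of the polynomial system, and the elimination of variables by sums of squares, appear in Zhang and Zhang (2026). Conserved cell moments and the induction below level $K_0$ come from Do et al. (2024) and DMN. Lemma 3 is a soft form of the Turán–Nazarov inequality (Nazarov, 1993). Nguyen et al. (2026a) also combine a scalar inverse bound with restriction inequalities in the covariate. In Nguyen et al. (2026b) the smallest cluster pins down a shared covariance, much as our smallest cell pins down the gate.

**SGMoE Setting.** A mixing measure $G=\sum_\ell w_\ell\delta_{\theta_\ell}$ has weights $w_\ell>0$ and locations $\theta_\ell=(\omega_\ell,a_\ell,b_\ell,\sigma_\ell)\in\mathbb R^D\times\mathbb R^D\times\mathbb R\times(0,\infty)$. We call $\omega_\ell$ the *slope* and $(a_\ell,b_\ell,\sigma_\ell)$ the *expert*, with variance $\sigma_\ell$. The conditional density is
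$$
p_G(y\mid x)=\frac{\sum_\ell w_\ell e^{\omega_\ell^\top x}\,\mathcal N(y\mid a_\ell^\top x+b_\ell,\sigma_\ell)}{\sum_\ell w_\ell e^{\omega_\ell^\top x}} .
$$
A *translate* of $G$ multiplies all weights by $e^{t_0}$ and adds $t_1$ to all slopes. It has the same density.

Let $\mathcal O_K(\Theta)$ consist of lists of at most $K$ atoms with $(\log w_\ell,\theta_\ell)$ in a compact set $\Theta$. In particular, weights are bounded above and below. The sample $(X_n,Y_n)_{n\le N}$ is i.i.d. with conditional density $p_{G_0}$, where $G_0=\sum_{k\le K_0}w_k^0\delta_{\theta_k^0}\in\mathcal O_K(\Theta)$. As in Nguyen et al. (2023), whose setting DMN adopt, the true experts are distinct and $X$ is bounded and continuously distributed (it has a Lebesgue density).

The maximum likelihood estimator (MLE) $\widehat G_N$ is any measurable maximizer over $\mathcal O_K(\Theta)$ of $\bar\ell_N(G)=N^{-1}\sum_n\log p_G(Y_n\mid X_n)$.

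**Practical Implication.** The condition $K<2K_0$ cannot be checked when $K_0$ is unknown. Building the dendrogram with $\mathsf d^\circ$ removes it, at no extra cost.

**Paper Organization.** Section 2 defines the losses, and Section 3 states the results. Appendix A contains the complete proofs of the theorems. Appendix B contains the counterexamples, which those proofs do not use.

**Notation.** Put $\varepsilon_N=(\log N/N)^{1/2}$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $G_0,\Theta,K$ and the law of $X$. For an analytic function $F$, let $\|F\|_r$ be its largest absolute Taylor coefficient at the origin of degree at most $r$. Let $v_G(x)$ be the total variation distance between $p_G(\cdot\mid x)$ and $p_{G_0}(\cdot\mid x)$, and put $V(G)=\mathbb E\,v_G(X)$.

## 2 PRELIMINARIES

**The Generating Function.** Define
$$
q_\theta(x,s)=\omega^\top x+s(a^\top x+b)+\tfrac12\sigma s^2,\qquad \Phi_G=\sum_\ell w_\ell e^{q_{\theta_\ell}} .
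$$
Then $q_\theta$ is linear in $\theta$, and
$$
\int e^{sy}p_G(y\mid x)\,dy=\frac{\Phi_G(x,s)}{\Phi_G(x,0)},\qquad s\in\mathbb C. \tag{1}
$$
The coefficients of $x$, $sx$, $s$ and $s^2/2$ in $e^{q_\theta}$ form the vector
$$
\psi(\theta)=(\omega,\ a+b\omega,\ b,\ \sigma+b^2).
$$
This map fixes $0$ and has a polynomial inverse, so $\|\theta\|\lesssim\|\psi(\theta)\|$ on bounded sets.

**Algebraic Exponents.** Write $\Delta_\ell=(\Delta\omega_\ell,\Delta a_\ell,\Delta b_\ell,\Delta\sigma_\ell)$ for vectors in $\mathbb R^{2D+2}$. For $M\ge2$, let $\bar r(M)$ be the least $r$ with the following property. If all $w_\ell>0$ and the Taylor coefficients of $\sum_{\ell\le M}w_\ell e^{q_{\Delta_\ell}}$ vanish in degrees $1,\dots,r$, then all $\Delta b_\ell=0$.

This is the exponent of DMN. Their equation indexed by $(\ell_1,\ell_2)$ is the coefficient of $x^{\ell_1}s^{\ell_2}$, with $w=p_5^2$ and $\Delta=(p_1,p_2,p_3,2p_4)$. Zhang and Zhang (2026) proved $\bar r(M)=2M$, but we do not need the value.

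**Voronoi Losses.** Given a reference measure $G'=\sum_kw_k'\delta_{\theta_k'}$, let the cell $A_k$ index the atoms of $G$ nearest to $\theta_k'$. Put
$$
\Delta_\ell=\theta_\ell-\theta_k'\quad(\ell\in A_k),\qquad W_k=\sum_{\ell\in A_k}w_\ell,\qquad m_k=\sum_{\ell\in A_k}w_\ell\,\psi(\Delta_\ell),
$$
and
$$
L_1=\sum_k|W_k-w_k'|+\sum_{k:|A_k|=1}\ \sum_{\ell\in A_k}w_\ell\|\Delta_\ell\|,
$$
$$
L_2=\sum_{k:|A_k|>1}\Big(\|m_k\|+\Big\|\sum_{\ell\in A_k}w_\ell\Delta\omega_\ell\Delta\omega_\ell^\top\Big\|+\sum_{\ell\in A_k}w_\ell\big[\|(\Delta\omega_\ell,\Delta b_\ell)\|^{r_k}+\|(\Delta a_\ell,\Delta\sigma_\ell)\|^{r_k/2}\big]\Big).
$$
The losses $\mathrm D_{\mathrm E}(G,G_0)$ and $\mathrm D_{\mathrm{FRA}}(G,G_0)$ are the infima of $L_1$ and of $L_1+L_2$ over the translates $G'$ of $G_0$. DMN minimize groups of terms separately, so our bounds imply theirs.

Two conventions should be made explicit. Cells are formed after translating, since the likelihood cannot distinguish translates. Along a merging path, the exponents stay fixed at $r_k=\bar r(\max\{2,M_k\})$, where $M_k$ is the size of the cell in the initial fit. DMN fix them in this way in the proof of their Lemma 1, and Proposition 2 shows that one must.

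**Two Standard Facts.** The first is the usual entropy bound for the MLE, stated in total variation, which the Hellinger distance dominates. It concerns densities only.

**Fact 1** (Nguyen et al., 2023, Proposition 2). *There are $C,c>0$ with $\mathbb P\big(V(\widehat G_N)>C\varepsilon_N\big)\lesssim N^{-c}$.*

**Fact 2** (van der Vaart, 1998, Example 19.7). *Let square-integrable functions $g_u$ be indexed by a bounded Euclidean set, with $|g_u-g_{u'}|\le J\|u-u'\|$ for a square-integrable function $J$. Then their sample means differ from their expectations by $O_{\mathbb P}(N^{-1/2})$, uniformly in $u$.*

## 3 FAST RATES ALONG THE AGGREGATION PATH

### 3.1 The Merge Operator and the Path

DMN compare two atoms by
$$
\mathsf d(i,j)=\frac{w_iw_j}{w_i+w_j}\Big(\|\omega_i-\omega_j\|^2+|b_i-b_j|^2+\|(a_i,\sigma_i)-(a_j,\sigma_j)\|\Big).
$$
Let $\mathsf d^\circ$ be the same expression without $\|\omega_i-\omega_j\|^2$. A closest pair is replaced by one atom of weight $w_*=w_i+w_j$, with
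$$
\omega_*=\mathrm E\,\omega,\qquad b_*=\mathrm E\,b,\qquad a_*=\mathrm E\,a+\operatorname{Cov}(\omega,b),\qquad \sigma_*=\mathrm E\,\sigma+\operatorname{Var}(b). \tag{2}
$$
These moments are taken under the probabilities $w_i/w_*$ and $w_j/w_*$.

Iterating gives measures $G^{(\kappa)}$ with $\kappa$ atoms, for each level $\kappa$ up to the size of $G$. The *height* $\mathsf h^{(\kappa)}$ is the least dissimilarity within $G^{(\kappa)}$. If ties give $G_0$ several paths, $G_0^{(\kappa)}$ below refers to one of them, which may depend on the sample.

**Theorem 1** (Fast rates). *There are $C,c>0$ such that the following holds outside an event of probability $O(N^{-c})$.*

*(a) If $K_0\le K<2K_0$ and the paths are built with $\mathsf d$, then*
$$
\mathrm D_{\mathrm{FRA}}(\widehat G_N^{(\kappa)},G_0)\le C\varepsilon_N\qquad\text{at every level }\kappa>K_0, \tag{3}
$$
$$
\mathrm D_{\mathrm E}(\widehat G_N^{(\kappa)},G_0^{(\kappa)})\le C\varepsilon_N\qquad\text{at every level }\kappa\le K_0. \tag{4}
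$$

*(b) If the paths are built with $\mathsf d^\circ$, then (4) holds for every $K\ge K_0$.*

### 3.2 Choosing the Number of Experts

Let $\mathsf h_N^{(\kappa)}$ denote the heights of $\widehat G_N$. The dendrogram selection criterion chooses the level $\widehat K_N\ge2$ that minimizes
$$
\mathrm{DSC}_N^{(\kappa)}=-\mathsf h_N^{(\kappa)}-\lambda_N\,\bar\ell_N(\widehat G_N^{(\kappa)}).
$$

**Theorem 2** (Consistent selection). *Let $K_0\ge2$, $\lambda_N\to\infty$ and $\lambda_N\varepsilon_N\to0$. In both cases of Theorem 1, $\mathbb P(\widehat K_N=K_0)\to1$.*

This range of $\lambda_N$ contains that of DMN, who require $\lambda_N\varepsilon_N^{1/\max_k r_k}\to0$.

### 3.3 Why the Restrictions Are Needed

**Proposition 1.** *Fix any $G_0$ with $K_0\ge2$ and any $K\ge2K_0$. There are a compact $\Theta$ and $c>0$ such that, for any choice of MLE and the path built with $\mathsf d$, the following holds with probability tending to one:*

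- *the losses in (3), and the loss in (4) at level $K_0$, are at least $c$;*
- *$\widehat K_N\ne K_0$, provided $\lambda_N\to\infty$.*

**Proposition 2.** *If the exponents $r_k$ are recomputed from the cell sizes after each merge, then (3) is false in an example with $K_0=3$ and $K=5$.*

### 3.4 Proof Sketch

Divide the generating function of cell $k$ by that of the $k$th true atom, and call the quotient $F_k$. A Taylor expansion in $s$ shows that every $F_k$ equals one common function of $x$, up to $O(V)$. A translation makes that function $1+O(\|x\|^2)$, so the mass errors and the vectors $m_k$ are $O(V)$. Merging conserves them.

If $K<2K_0$, some cell is a singleton, and the common function can be taken to be exactly $1$. This bounds the remaining terms of $\mathrm D_{\mathrm{FRA}}$.

## 4 CONCLUSION

The merge rule, the loss and the polynomial system all describe Taylor coefficients of one function, so a single estimate controls them. The same estimate identifies the only obstruction, a gate factor shared by all cells. Our constants come from compactness. They are not explicit, and they depend on the lower bound for the weights that a compact $\Theta$ provides.

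## References

Do, D., Do, L., McKinley, S. A., Terhorst, J., and Nguyen, X. (2024). Dendrogram of mixing measures: Hierarchical clustering and model selection for finite mixture models. arXiv:2403.01684.

Do, T., Mai, T. N., Nguyen, T., Ho, N., Nguyen, B. T., and Drovandi, C. (2025). Dendrograms of mixing measures for softmax-gated Gaussian mixture of experts: Consistency without model sweeps. arXiv:2510.12744; AISTATS 2026.

Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics*, 44.

Manole, T. and Ho, N. (2022). Refined convergence rates for maximum likelihood estimation under finite mixture models. *ICML*.

Nazarov, F. L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 5.

Nguyen, H., Le, D., Rinaldo, A., and Ho, N. (2026a). When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602.

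Nguyen, H., Le, D., Rinaldo, A., and Ho, N. (2026b). Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.

Nguyen, H., Nguyen, T., and Ho, N. (2023). Demystifying softmax gating function in Gaussian mixture of experts. *NeurIPS*; arXiv:2305.03288.

Thai, T., Nguyen, T., Do, D., Ho, N., and Drovandi, C. (2025). Model selection for Gaussian-gated Gaussian mixture of experts using dendrograms of mixing measures. arXiv:2505.13052.

Tran, T., Nguyen, T., Bashar, M. A., Ho, N., Nayak, R., and Drovandi, C. (2026). Fast model selection and stable optimization for softmax-gated multinomial-logistic mixture of experts models. arXiv:2602.07997.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhang, Y. and Zhang, Q. (2026). Solving the Ho–Nguyen conjecture for Gaussian mixtures: Applications to mixtures of experts. arXiv:2610.27265.

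## A PROOF OF MAIN RESULTS

### A.1 Three Elementary Lemmas

**Lemma 1.** *Let $(\mu_k,\sigma_k)\in\mathbb R^2$ be distinct and let $P_k$ be polynomials. If $\sum_kP_k(s)e^{\mu_ks+\sigma_ks^2/2}$ vanishes on a segment of $\mathbb C$, then every $P_k$ is zero.*

*Proof.* The sum is entire, so it vanishes identically. If some $P_k\neq0$, the nonzero term with lexicographically largest $(\sigma_k,\mu_k)$ dominates the others as $s\to+\infty$, a contradiction. ∎

We also need that $\bar r$ is nondecreasing, at least $4$, and finite. Splitting an atom into two halves gives the first property, and $e^{-s^2/2}\cosh s=1+O(s^4)$ gives the second. For the third, Hilbert's basis theorem shows that finitely many of the coefficient equations imply all of them. The sum $\sum_\ell w_\ell e^{q_{\Delta_\ell}(0,s)}$ is then constant, so Lemma 1 and $w_\ell>0$ force every $\Delta b_\ell=0$.

Put $\rho(\Delta)=\|(\Delta\omega,\Delta b)\|+\|(\Delta a,\Delta\sigma)\|^{1/2}$.

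**Lemma 2.** *Let $r=\bar r(M)$. Let $F=\sum_\ell w_\ell e^{q_{\Delta_\ell}}$ have at most $M$ terms, with the $w_\ell$ in a fixed compact subset of $(0,\infty)$ and the $\Delta_\ell$ in a fixed bounded set. Then $\max_\ell\rho(\Delta_\ell)^r\lesssim\|F-z\|_r$, uniformly in $z\in\mathbb R$.*

*Proof.* We may take $z=F(0,0)$ and, by splitting atoms, exactly $M$ terms.

Suppose first that $\|F-z\|_r=0$. By the definition of $\bar r$, all $\Delta b_\ell=0$. The coefficient of $x_i^2$ is $\frac12\sum_\ell w_\ell\Delta\omega_{\ell i}^2$, so all $\Delta\omega_\ell=0$. The degree-four part of $F$ is now $\frac12\sum_\ell w_\ell q_{\Delta_\ell}^2$, so all $\Delta_\ell=0$.

By compactness, then, $\|F-z\|_r\ge c>0$ whenever $\max_\ell\rho(\Delta_\ell)=1$. If this maximum is $\delta>0$, apply the bound to $F(x/\delta,s/\delta)$, for which the maximum is $1$. Some coefficient of $F$ of degree $n\in[1,r]$ therefore has size at least $c\delta^n\gtrsim\delta^r$. ∎

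**Lemma 3.** *Fix $m$, $r$ and a set $B$ with $\mathbb P(X\in B)>0$. Let $f(x)=\sum_{j\le m}P_j(x)e^{u_j^\top x}$, where the $P_j$ are polynomials of degree at most $r$ and the $u_j$ lie in a fixed bounded set. Then $\|f\|_r\lesssim\mathbb E[|f(X)|\mathbf 1_B(X)]$.*

*Proof.* For each coordinate $i$, the operator $\prod_j(\partial_i-u_{ji})^{r+1}$ annihilates $f$. It is monic of order $n=m(r+1)$ and has bounded coefficients. Using these recurrences to lower each $\alpha_i$ below $n$ gives
$$
|\partial^\alpha f(0)|\le C^{1+|\alpha|}\|f\|_{nD}\qquad\text{for all }\alpha.
$$
The entire functions that satisfy these bounds and have $\|f\|_{nD}=1$ form a compact set under locally uniform convergence. On this set $\mathbb E[|f(X)|\mathbf 1_B(X)]$ is continuous. It is also positive, because a nonzero analytic function vanishes only on a null set. Hence it is bounded below, and $\|f\|_r\le\|f\|_{nD}$ finishes the proof. ∎

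### A.2 The Inverse Bound

Let $G\in\mathcal O_K(\Theta)$, with any $K\ge K_0$, and write $V=V(G)$. In this appendix, $A_k$ indexes the atoms whose *expert* is nearest to the $k$th true expert, with ties broken arbitrarily. These sets will turn out to be the Voronoi cells wherever a loss is evaluated. Put $\Delta_\ell=\theta_\ell-\theta_k^0$ for $\ell\in A_k$, and
$$
F_k=\frac1{w_k^0}\sum_{\ell\in A_k}w_\ell e^{q_{\Delta_\ell}},\qquad \eta=\max_\ell\|(\Delta a_\ell,\Delta b_\ell,\Delta\sigma_\ell)\|,\qquad r=\bar r(K+1).
$$

**Theorem 3** (Inverse bound). *Uniformly in $G$, we have $\eta\to0$ as $V\to0$. For small $V$, no $A_k$ is empty and*
$$
\|F_k(x,s)-F_j(x,0)\|_r\lesssim V\qquad\text{for all }j,k. \tag{5}
$$

*Proof.* **Step 1: Locating the experts.** Suppose $V=0$. For almost every value $x$ of $X$, the two conditional laws agree, and distinct experts have distinct mean–variance pairs at $x$. By (1), Lemma 1 and positivity of the weights, $G$ and $G_0$ have the same set of experts.

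Since $V$ is continuous on the compact space $\mathcal O_K(\Theta)$, the Hausdorff distance between the two sets of experts tends to $0$ with $V$. This proves everything except (5).

**Step 2: Fixing the covariate.** Choose a compact set $B$ with $\mathbb P(X\in B)>0$ on which the true mean–variance pairs are distinct. It need only avoid finitely many hyperplanes. Fix $x\in B$ and put
$$
H_k(s)=F_k(x,s)-\frac{\Phi_G(x,0)}{\Phi_{G_0}(x,0)}.
$$
Since $\Phi_G=\sum_kw_k^0e^{q_{\theta_k^0}}F_k$, formula (1) gives
$$
\sum_kw_k^0e^{q_{\theta_k^0}(x,s)}H_k(s)=\Phi_G(x,0)\int e^{sy}(p_G-p_{G_0})(y\mid x)\,dy. \tag{6}
$$
For imaginary $s$, the right side is $O(v_G(x))$.

Let $P_k$ be the Taylor polynomial of $H_k$ of degree $r$, and let $T=\max_k\|P_k\|_r$. Up to an additive constant, $H_k$ is a sum of the functions $e^{\beta_\ell s+\Delta\sigma_\ell s^2/2}$, where $\beta_\ell=\Delta a_\ell^\top x+\Delta b_\ell$. Its weights $w_\ell e^{\Delta\omega_\ell^\top x}/w_k^0$ are bounded above and below. With $\delta=\max_\ell(|\beta_\ell|+|\Delta\sigma_\ell|^{1/2})\lesssim\eta^{1/2}$, Lemma 2 gives $\delta^r\lesssim T$. Each of these exponentials is dominated coefficientwise by $e^{\delta s+\delta^2s^2/2}$. Therefore
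$$
|H_k(s)-P_k(s)|\lesssim\delta^{r+1}\lesssim\delta T\qquad(|s|\le1). \tag{7}
$$
Now
$$
T\ \lesssim\ \max_{s\in[-\mathrm i,\mathrm i]}\Big|\sum_kw_k^0e^{q_{\theta_k^0}(x,s)}P_k(s)\Big|\ \lesssim\ v_G(x)+\delta T .
$$
The second inequality follows from (6) and (7). For the first, Lemma 1 shows that the middle expression is a norm on the finite-dimensional space of tuples $(P_k)$. It depends continuously on $x$ in the compact set $B$, so the constant is uniform. For small $V$ the term $\delta T$ can be absorbed, and $T\lesssim v_G(x)$ on $B$.

**Step 3: Varying the covariate.** For $n\le r$, let $f_n(x)$ be the coefficient of $s^n$ in $F_k(x,s)-F_j(x,0)$. For $x\in B$ this difference is $H_k(s)-H_j(0)$, so $|f_n(x)|\lesssim v_G(x)$. The function $f_n$ has the form required in Lemma 3, with frequencies $\Delta\omega_\ell$. Hence $\|f_n\|_r\lesssim V$, which is (5). ∎

### A.3 Proof of Theorem 1

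By Fact 1, it suffices to bound the losses by $O(V)$ for every $G\in\mathcal O_K(\Theta)$ with $V$ small. The finitely many remaining values of $N$ are absorbed into $O(N^{-c})$.

**Step 1: Choosing the translation.** Let $A_1$ be a smallest cell. Let $G'$ be the translate of $G_0$ with $w_1'=W_1$ and $\omega_1'=\sum_{\ell\in A_1}w_\ell\omega_\ell/W_1$. From now on, compute $\Delta_\ell$ and $F_k$ relative to $G'$. This multiplies all $F_k$ by one factor $e^{-t_0-t_1^\top x}$ with $(t_0,t_1)$ bounded, so (5) persists.

Now $F_1(x,0)=1+O(\|x\|^2)$. Reading off the coefficients of $1,x,sx,s,s^2$ in (5) with $j=1$ gives
$$
|W_k-w_k'|+\|m_k\|\lesssim V. \tag{8}
$$
In case (a), $K<2K_0$ forces $|A_1|=1$. Then $F_1(x,0)\equiv1$, and so $\|F_k-1\|_r\lesssim V$. The coefficients of $x_i^2$ and Lemma 2 give, respectively,
$$
\sum_{\ell\in A_k}w_\ell\|\Delta\omega_\ell\|^2\lesssim V,\qquad \max_{\ell\in A_k}\rho(\Delta_\ell)^{r_k}\lesssim V. \tag{9}
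$$

**Step 2: Merging down to level $K_0$.** Rule (2) commutes with shifts of $\theta$, so it applies to the $\Delta_\ell$ within a cell. There it says exactly that
$$
w_*\psi(\Delta_*)=w_i\psi(\Delta_i)+w_j\psi(\Delta_j).
$$
A merge within a cell, with the new atom kept in that cell, thus preserves $W_k$ and $m_k$. By convexity it does not increase $\sum_\ell w_\ell\|\Delta\omega_\ell\|^2$. It multiplies $\eta$ and $\max_{A_k}\rho$ by at most a constant, because over the merged pair
$$
\|\operatorname{Cov}(\omega,b)\|\le\max\|\Delta\omega\|\,\max|\Delta b|,\qquad \operatorname{Var}(b)\le\max|\Delta b|^2 .
$$
So (8) and $\eta=o(1)$ survive up to $K$ such merges, as does (9) in case (a).

At each stage, dissimilarities within a cell tend to $0$ with $V$. This follows from (9) in case (a), and from $\mathsf d^\circ\lesssim\eta$ in case (b). Dissimilarities between cells are bounded below, since the true experts are distinct and the weights are bounded below. The algorithm therefore merges within cells until each cell is a singleton.

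For any singleton cell $\{\ell\}$, (8) gives $\|\Delta_\ell\|\lesssim\|\psi(\Delta_\ell)\|\lesssim V$. Hence, in both cases,
$$
\text{the weights and locations of }G^{(K_0)}\text{ are within }O(V)\text{ of those of }G'. \tag{10}
$$
In case (a) all $\Delta_\ell$ are small at every level $\kappa\ge K_0$, so the $A_k$ are the Voronoi cells of $G'$. The singleton bound, (8) and (9) control every term of $L_1+L_2$. This proves (3).

**Step 3: Merging below level $K_0$.** Translation commutes with (2) and multiplies all dissimilarities by $e^{t_0}$. So the paths of $G'$ are translates of the finitely many paths of $G_0$. At each of their levels, every non-minimal pair exceeds the minimum by a gap that is bounded below.

The dissimilarity and the merge are Lipschitz on compact sets. If $G^{(\kappa)}$ is within $O(V)$ of $G'^{(\kappa)}$ atom by atom, the pair chosen in $G^{(\kappa)}$ is therefore minimal in $G'^{(\kappa)}$ too. Merging it in both measures keeps them within $O(V)$. Induction from (10) proves (4). If atoms of $G_0^{(\kappa)}$ coincide, they count as one atom, and only the mass of that cell enters $L_1$. ∎

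### A.4 Proof of Theorem 2

Choose a compact box $\Theta'$, with positive variances, that contains the atoms of every path and of every translate $G'$ used above. On $\mathcal O_K(\Theta')$, the parameter gradient of $\log p_G(y\mid x)$ is $O(1+y^2)$. Indeed, it is a convex combination of the gradients of the logarithms of the gated Gaussian terms.

Thus $\mathcal L(G)=\mathbb E\log p_G(Y\mid X)$ is Lipschitz, and Fact 2 gives $\sup_G|\bar\ell_N(G)-\mathcal L(G)|=O_{\mathbb P}(N^{-1/2})$. With $\mathrm{KL}(G)=\mathcal L(G_0)-\mathcal L(G)\ge0$, we obtain
$$
\mathrm{DSC}_N^{(\kappa)}+\lambda_N\mathcal L(G_0)=\lambda_N\mathrm{KL}(\widehat G_N^{(\kappa)})-\mathsf h_N^{(\kappa)}+o_{\mathbb P}(1).
$$
We evaluate the right side on the event $V(\widehat G_N)\le C\varepsilon_N$.

- **$\kappa>K_0$.** The height tends to $0$ by Step 2 of A.3. The right side is at least $-o_{\mathbb P}(1)$.
- **$\kappa=K_0$.** The height is at least some $c>0$, and $\mathrm{KL}\lesssim\varepsilon_N$ by (10). The right side is at most $-c+o_{\mathbb P}(1)$.
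- **$\kappa<K_0$.** By Step 1 of A.2, $\mathrm{KL}$ is positive on the compact set $\mathcal O_{K_0-1}(\Theta')$, hence bounded below there. Heights are bounded, so the right side tends to $+\infty$.

The minimum is therefore attained only at $K_0$, with probability tending to one. ∎

## B PROOF OF THE COUNTEREXAMPLES

Both proofs use one observation. If a Voronoi cell of a translate is empty, then
$$
L_1\ge\max\Big\{e^{t_0}\min_kw_k^0,\ \sum_\ell w_\ell-e^{t_0}\sum_kw_k^0\Big\},
$$
which is bounded below uniformly in $t_0$. So we need only consider translates with no empty cell.

### B.1 Proof of Proposition 1

We use the duplication of Zhang and Zhang (2026) and show that the MLE prefers it. Let $\tilde\theta_k$ be $\theta_k^0$ with a large constant $L$ added to the first slope coordinate. Let $\Theta$ allow the $2K_0$ locations $\theta_k^0,\tilde\theta_k$, with weights in a compact subinterval of $(0,\infty)$ whose interior contains all $w_k^0$.

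**Step 1: The MLE uses both copies.** Suppose $G$ puts total masses $u_k$ at $\theta_k^0$ and $\tilde u_k$ at $\tilde\theta_k$. Expert $k$ then has gate proportional to $(u_k+\tilde u_ke^{Lx_1})e^{\omega_k^{0\top}x}$. By Lemma 1, $V(G)=0$ exactly when $u$ and $\tilde u$ are both multiples of $w^0$, one of them possibly zero. By Fact 1 and compactness, with probability tending to one the MLE uses either all $2K_0$ locations or exactly one of the two copies.

Consider the submodel
$$
u_1=w_1^0,\qquad \tilde u_1=e^\gamma w_1^0,\qquad u_k=\tilde u_k=e^{\beta_k}w_k^0\quad(k\ge2),
$$
with $(\beta,\gamma)$ in a small closed ball about $0$. Only the origin gives the true density. The slice $\gamma=0$ contains every one-copy density with small $V$.

Let $\pi_k$ and $f_k$ be the true gates and expert densities, and put $S_k=\pi_k(f_k/p_{G_0}-1)$. The scores at the origin are $S_2,\dots,S_{K_0}$ and $g(x)S_1$, where $g(x)=e^{Lx_1}/(1+e^{Lx_1})$. A relation $\sum_kc_k(x)S_k=0$ can be rewritten as $\sum_k(c_k-\sum_jc_j\pi_j)\pi_kf_k=0$, so Lemma 1 forces all $c_k(x)$ to be equal almost surely. As $g(X)$ is not constant and $K_0\ge2$, the Fisher information is nonsingular.

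In this smooth compact model, Wilks' theorem (van der Vaart, 1998, Theorem 16.7) says that twice the log-likelihood ratio for testing $\gamma=0$ converges in law to $\chi^2_1$. It is therefore strictly positive with probability tending to one. This rules out a one-copy MLE.

**Step 2: The path fails.** Let $R$ be the diameter of the set of true slopes. Dissimilarities between atoms built from the same copy are bounded independently of $L$. Atoms built from different copies have slopes at least $L-R$ apart. For large $L$, the two copies are therefore joined last.

Every level $\kappa\ge2$ thus contains two slopes at least $L-R$ apart. If $L\ge2R+2$, some atom has $\|\Delta\omega_\ell\|\ge1$, whatever the translate. This bounds $\mathrm D_{\mathrm{FRA}}$ below. It also bounds $\mathrm D_{\mathrm E}$ below at level $K_0$, where all cells are singletons if none is empty.

Finally, the measures in $\mathcal O_{K_0}(\Theta')$ with two slopes that far apart form a compact set containing no translate of $G_0$. By (10) with $K=K_0$ and $V=0$, none of them has the true density. So $\mathrm{KL}$ is bounded below on this set, and by Fact 2,
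$$
\bar\ell_N(\widehat G_N^{(K_0)})\le\bar\ell_N(G_0)-c\le\bar\ell_N(\widehat G_N)-c
$$
with probability tending to one. Heights are bounded and $\lambda_N\to\infty$, so the criterion prefers the top level to level $K_0$. ∎

### B.2 Proof of Proposition 2

Take $D=1$, unit weights, and $\theta_k^0=(k-1,0,k-1,1)$ for $k=1,2,3$. Put $d_j=2^{-13^j}$. Let $\Theta$ consist of the true atoms and the atoms of the triples
$$
\tfrac16\delta_{(0,0,\sqrt3e_1,1-e_1^2)}+\tfrac16\delta_{(0,0,\sqrt3e_2,1-e_2^2)}+\tfrac23\delta_{(0,0,0,1-e_3^2)},\qquad e_i\in\{0,\pm d_1,\pm d_2,\dots\}.
$$
This set is compact. Write $d=d_j$ and $N=d^{-12}$, and let $j\to\infty$. Then $\varepsilon_N=o(d^4)$.

Replace the first true atom by the triple with $e=(d,-d,d)$. This is the Gauss–Hermite configuration used by Zhang and Zhang (2026). It has
$$
F_1=e^{-d^2s^2/2}\big(\tfrac23+\tfrac13\cosh(\sqrt3\,ds)\big)=1-(ds)^6/120+O\big((ds)^8\big).
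$$
With $\varphi$ the standard normal density, Taylor's theorem in $d$ shows that the triple has density $\varphi-d^6\varphi^{(6)}/120+O(d^7e^{C|y|}\varphi)$. The likelihood ratio against $G_0$ is therefore $1+N^{-1/2}S+o(N^{-1/2})$ in $L^2$, with $S\ne0$. So the log-likelihood ratio of the sample has a nondegenerate normal limit. It exceeds $1$ with probability bounded away from zero, and then so does that of the MLE.

On the event $V(\widehat G_N)\le C\varepsilon_N$, (8) shows that the three cell masses differ by $O(\varepsilon_N)$. They take finitely many values, so they are equal. The last two are integers and there are at most five atoms, so all three masses equal $1$. The first cell is thus the true atom or a triple.

Triples with $\max_i|e_i|\le d_{j+1}$ have log-likelihood ratio $O_{\mathbb P}(Nd_{j+1})=o_{\mathbb P}(1)$, uniformly, by the gradient bound in A.4. Hence, with probability bounded away from zero, the MLE contains a triple with $\max_i|e_i|\ge d$. The bound on $m_1$ in (8) reads
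$$
e_1+e_2=O(\varepsilon_N),\qquad e_1^2+e_2^2-2e_3^2=O(\varepsilon_N),
$$
so every $e_i^2\ge d^2/2$ for large $j$.

At level $4$, some atom of the triple is still unmerged, and it has $|\Delta\sigma|\ge d^2/2$. If no cell is empty, its cell has at most two atoms. With the recomputed exponent $\bar r(2)=4$, it contributes at least $\frac16|\Delta\sigma|^2\ge d^4/24$ to the loss. This is not $O(\varepsilon_N)$. ∎
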